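# A Characterization of Smoothed Online Classification with Arbitrary Label Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which hypothesis classes can be learned online against a smoothed adversary when the label space is arbitrary. Raman, Subedi and Tewari (2024) showed that PAC learnability is not enough, and asked for a complexity measure of the class and the base measure that characterizes learnability. We give such a measure, the *robust Littlestone dimension*. Learning fails exactly when there is a region of positive measure in which every positive-measure set of instance sequences contains a Littlestone tree. We then prove a dichotomy for regret bounds that hold for all base measures. The minimax regret is either linear in $T$ or $\tilde O(\sqrt{T/\sigma})$, and the latter rate cannot be improved in general beyond logarithmic factors. Finally, we prove the same dichotomy for the standard adaptive smoothed adversary, where it is decided by a purely combinatorial extension of the VC dimension.

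## 1 Introduction

A basic goal in the theory of classification is to find, for each model of the data, the parameter of a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ that decides whether it can be learned. For iid batch data, this is the VC dimension when there are two labels and the DS dimension in general (Brukhim et al., 2022). For adversarial streams, it is the Littlestone dimension, whatever the number of labels (Littlestone, 1988; Ben-David et al., 2009; Hanneke et al., 2023a).

The smoothed model of Rakhlin et al. (2011) lies between these two. Each instance is drawn from a distribution with density at most $1/\sigma$ relative to a known base measure $\mu$, and the labels are arbitrary. For binary classification and scalar regression, the batch parameters also govern this model (Haghtalab et al., 2021; Block et al., 2022).

Raman et al. (2024) found that this breaks down for unbounded label spaces. Following Wu et al. (2023), they let the adversary choose the labels after all the instances have been drawn. We call this adversary *clairvoyant*. They constructed a PAC learnable class that has linear regret even on iid instances. They also gave a sufficient condition in terms of empirical covering numbers, and showed that it is not necessary. Their closing question was whether some complexity measure of $(\mathcal H,\mu)$ characterizes learnability.

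Later work characterizes learning under distributional constraints for binary labels (Blanchard and Kpotufe, 2025; Blanchard et al., 2026). For unbounded label spaces, characterizations are known when the instances are announced in advance (Hanneke et al., 2024; Hanneke and Shaeiri, 2026). To our knowledge, none was known for smoothed adversaries, whether clairvoyant or adaptive.

In this work, we settle both cases. Let $\mathrm{RL}(\mathcal H,\nu)$ be the largest $d$ such that *every* subset of $\mathcal X^d$ with $\nu^d$-measure at least about $1/2$ contains all the branches of some Littlestone tree of depth $d$. Section 2.2 gives the exact definition.

**Theorem (Informal).** *$\mathcal H$ is learnable against clairvoyant smoothed adversaries with base measure $\mu$ if and only if $\mathrm{RL}(\mathcal H,\mu(\cdot\mid A))<\infty$ for every set $A$ with $\mu(A)>0$.*

This is a sequential counterpart of Talagrand's (1987) criterion for Glivenko–Cantelli classes, with Littlestone trees in place of shattered samples. The same dimension controls guarantees that do not depend on the base measure.

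**Theorem (Informal).** *If $\sup_\nu\mathrm{RL}(\mathcal H,\nu)<\infty$, then the minimax regret is $\tilde O(\sqrt{T/\sigma})$ uniformly over base measures. Otherwise, its supremum over base measures is at least $T/4$.*

Thus no class has an intermediate distribution-free rate such as $T^{2/3}$. We also show that a class of dimension one can have regret $\Omega(\sqrt{T/\sigma})$. With finitely many labels, the dependence on $1/\sigma$ is only logarithmic.

Most of the literature studies an *adaptive* adversary, which reacts to the past but cannot see future instances. Here we obtain a dimension that makes no reference to measures. A finite set is *order-free shattered* if, in whatever order its points are queried, the adversary can always offer two labels and continue consistently with either one.

**Theorem (Informal).** *Against adaptive smoothed adversaries, the minimax regret is $\tilde O(\sqrt{T/\sigma})$ uniformly over base measures if the order-free shattered sets have bounded size. Otherwise, its supremum over base measures is at least $T/2$.*

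The difficulty lies in the upper bounds. A learnable class can have infinitely many labelings of a single point, so we cannot count labelings as in the Sauer–Shelah lemma. We use a structural fact about smooth distributions instead. Every long sequence of them contains several disjoint time intervals that each supply many samples from one common distribution $\nu$. This is a measure-theoretic version of a *formation* in the theory of Davenport–Schinzel sequences (Nivasch, 2010). Cibulka and Kynčl (2012) used formations to bound families of permutations of small VC dimension. We show that if an adversary can force mistakes throughout a formation, then iid samples from $\nu$ already witness a large dimension.

## 2 Preliminaries

The instance space $\mathcal X$ carries a countably generated $\sigma$-algebra, and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is nonempty. For $V\subseteq\mathcal H$, let $V_{x,y}=\{h\in V:h(x)=y\}$. We write $\mu_A=\mu(\cdot\mid A)$, and $\mathrm B(\mu,\sigma)$ for the set of probability measures $\nu\le\mu/\sigma$. Throughout, $T\ge3$ and $0<\sigma\le1$. The symbols $C,C_0,C_1,C_2$ denote universal constants.

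### 2.1 Smoothed Online Learning

The learner knows $\mathcal H,\mu,\sigma$ and $T$. In round $t$ it sees $x_t$, makes a randomized prediction $\hat y_t$, and then sees $y_t$.

**Clairvoyant adversaries.** For a learner $\mathcal A$, define
$$\mathrm{reg}_{\mathcal A}(x_{1:T})=\sup_{y_{1:T}}\Big(\sum_{t=1}^T\mathbb P_{\mathcal A}[\hat y_t\ne y_t]-\inf_{h\in\mathcal H}\sum_{t=1}^T\mathbb 1\{h(x_t)\ne y_t\}\Big)\ge0 .$$
The minimax regret in the model of Raman et al. (2024) is
$$\mathrm R^{\mu,\sigma}(T,\mathcal H)=\inf_{\mathcal A}\ \sup_{\nu_1,\dots,\nu_T\in\mathrm B(\mu,\sigma)}\ \mathbb E_{x_{1:T}\sim\nu_1\otimes\cdots\otimes\nu_T}\big[\mathrm{reg}_{\mathcal A}(x_{1:T})\big].$$
We read this as an outer expectation, that is, the infimum of the expectations of measurable majorants. No measurability of $\mathcal H$ or $\mathcal A$ is then needed.

**Adaptive adversaries.** In each round, the adversary uses the history of the game to choose a law for $(x_t,y_t)$ whose first marginal lies in $\mathrm B(\mu,\sigma)$. We write $\mathrm R_{\rm ad}^{\mu,\sigma}(T,\mathcal H)$ for the minimax expected regret against the best hypothesis in hindsight.

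For this model only, we make a standard regularity assumption. The spaces $\mathcal X,\mathcal Y$ are standard Borel, the realizable samples of each length form an analytic set, and strategies are universally measurable. The condition on samples holds for every class with a jointly Borel parametrization.

**Noise rounds.** Our lower bounds fill unused rounds with independent uniform labels. These are drawn from $\mathcal Y$ if it is finite, and from a subset of size $q$ otherwise. Consider a hypothesis chosen independently of these labels. In each such round, the learner's expected excess loss over it is at least $0$ in the first case and at least $-1/q$ in the second. We always let $q\to\infty$, so noise rounds can be ignored.

### 2.2 Littlestone Trees and Complexity Measures

A *shattered tree* of depth $d$ is a complete binary tree with an instance at each internal node and distinct labels on the two edges leaving that node, such that every root-to-leaf path is realizable by $\mathcal H$. A *branch* is the sequence of instances along such a path, so it is an element of $\mathcal X^d$.

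**Definition 1 (Robust Littlestone Dimension).** A measurable set $G\subseteq\mathcal X^d$ is *tree-free* if no shattered tree of depth $d$ has all of its branches in $G$. For a probability measure $\nu$, let
$$\tau_d(\nu)=\inf\{1-\nu^d(G):G\subseteq\mathcal X^d\text{ is tree-free}\},$$
with $\tau_0=1$. Define
$$\mathrm{RL}(\mathcal H,\nu)=\sup\{d:\tau_d(\nu)>1/2\},\qquad \mathrm{RL}(\mathcal H)=\sup_\nu\mathrm{RL}(\mathcal H,\nu).$$

In words, $\tau_d(\nu)$ is the mass of sequences that must be deleted to destroy every shattered tree of depth $d$. If $G$ is tree-free then so is $G\times\mathcal X$, so $\tau_d$ is nonincreasing in $d$. Also, $\mathrm{RL}(\mathcal H)$ is at most the Littlestone dimension.

**Definition 2 (Order-Free Dimension).** A class $V$ *order-free shatters* the empty tuple if $V\ne\emptyset$. It order-free shatters $S=(x_1,\dots,x_d)$ if, for **every** $i\in[d]$, there are labels $y\ne y'$ such that both $V_{x_i,y}$ and $V_{x_i,y'}$ order-free shatter $S$ with its $i$th entry removed. Let $\mathrm{OF}(\mathcal H)$ be the supremum of the lengths of tuples order-free shattered by $\mathcal H$.

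This property is preserved by permuting $S$ and by enlarging $V$, and it forces the entries of $S$ to be distinct. For binary classes, $\mathrm{OF}$ is the VC dimension. Replacing "every" by "some" gives the perfect shattering of Hanneke and Shaeiri (2026). In the self-directed model (Devulapalli and Hanneke, 2024), our condition says that a mistake can be forced on every point of $S$.

### 2.3 Expert Covers and Formations

We use three lemmas, all proved in Appendix A. The first is Littlestone's argument relative to a set of sequences.

**Lemma 2.1.** *For each tree-free $G\subseteq\mathcal X^d$, there is a deterministic online predictor $P_G$ that is correct at least once on every realizable sequence of $d$ examples with $x_{1:d}\in G$.*

An *expert* $a$ is a deterministic online predictor, and $a_t$ is its prediction in round $t$. The *deficit* of a finite set $\mathcal E$ of experts on a stream is
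$$b(\mathcal E)=\sup_{h\in\mathcal H}\ \min_{a\in\mathcal E}\ \big|\{t:h(x_t)=y_t\ne a_t\}\big|.$$
The idea of tracking a hypothesis only on the rounds where it is correct is from Hanneke et al. (2023a).

We call $\mathcal E$ an *$(n,\varepsilon)$-cover* if $|\mathcal E|\le T^{2n}$ and $\mathbb E\,b(\mathcal E)\le3(n\ln T+\varepsilon T/\sigma)$ against every adversary. In the clairvoyant model, the supremum over labels is taken inside this expectation.

**Lemma 2.2 (Covers $\Rightarrow$ Small Regret).** *The following hold in both models.*

*(i) If for every $\varepsilon>0$ there is an $n$ such that $(n,\varepsilon)$-covers exist for all $T$, then the minimax regret is $o(T)$.*

*(ii) If $\Phi\ge1$ and $(n,\Phi/n)$-covers exist for all $2\le n\le T$, then the minimax regret is at most $C\sqrt{\Phi T/\sigma}\,\ln^2T$.*

**Definition 3 (Formation).** Fix $\mu$, $M\ge1$ and $0<\alpha\le1$. An *$(M,\alpha)$-sequence* is a sequence of measurable functions $g_1,\dots,g_n:\mathcal X\to[0,M]$ with $\sum_t\int g_t\,d\mu\ge\alpha n$. An *$(s,K,D)$-formation* for it consists of disjoint intervals $I_1<\dots<I_s$ in $[n]$ and a probability measure $\nu\le D\mu$ such that
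$$\sum_{t\in I_j}\int_Eg_t\,d\mu\ \ge\ K\nu(E)\qquad\text{for all }j\in[s]\text{ and all measurable }E.$$

**Lemma 2.3 (Formations Exist).**

*(i) For all $M,\alpha,s$ there is a $c>0$ such that, for all large $n$, every $(M,\alpha)$-sequence of length $n$ has an $(s,cn,2M/\alpha)$-formation.*

*(ii) Let $n\ge2$, and suppose that*
$$K:=\frac{\alpha^2n}{64M(96\ln n)^s}\ge1 .$$
*Then every $(M,\alpha)$-sequence of length $n$ has an $(s,K,n^2)$-formation.*

## 3 A Necessary and Sufficient Condition for Smoothed Online Learnability

Our first result answers the question of Raman et al. (2024).

**Theorem 3.1.** *For every $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ and every base measure $\mu$, the following are equivalent.*

*(i) $\mathrm R^{\mu,\sigma}(T,\mathcal H)=o(T)$ for every $\sigma$.*

*(ii) $\mathrm R^{\mu,1}(T,\mathcal H)=o(T)$.*

*(iii) $\mathrm{RL}(\mathcal H,\mu_A)<\infty$ for every $A$ with $\mu(A)>0$.*

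*(iv) For every $A$ with $\mu(A)>0$, there is a $d$ with $\tau_d(\mu_A)<1$.*

*(v) $\tau_n(\mu)^{1/n}\to0$ as $n\to\infty$.*

*If (iv) fails for a set $A$, then $\mathrm R^{\mu,\sigma}(T,\mathcal H)\ge\frac T2\min\{1,\mu(A)/\sigma\}$ for all $T$ and $\sigma$.*

In particular, learnability on iid instances from $\mu$ implies learnability at every level of smoothness. Raman et al. call a class smoothed online learnable if (i) holds for every $\mu$, with a rate that may depend on $\mu$. Conditions (i) and (iii) give the following.

**Corollary 3.2.** *$\mathcal H$ is smoothed online learnable if and only if $\mathrm{RL}(\mathcal H,\nu)<\infty$ for every probability measure $\nu$.*

The main step in Theorem 3.1 passes from (iv), which gives tree-free sets of merely positive measure, to (v), which gives tree-free sets with superexponentially small complements. It rests on the next lemma, proved in Appendix B.

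**Lemma 3.3 (Amplification).** *Let $e^2\le M\le n$, $\alpha=1/(2\ln M)$, $1\le D\le n^2$, $0<\gamma\le1$, $1\le s\le\gamma n$ and $\Gamma\ge0$. Let $K\ge C_0s^5\gamma^{-3}(\Gamma+\ln^2n)$. Suppose that:*

*(a) every $(M,\alpha)$-sequence of length $n$ has an $(s,K,D)$-formation;*

*(b) there is a distribution $\pi$ on countably many tree-free subsets of $\mathcal X^s$ such that $\pi\{G:\nu^s(G)\ge\gamma\}\ge e^{-\Gamma}$ for every probability measure $\nu\le D\mu$.*

*Then $\tau_n(\mu)\le(e^2/M)^n$.*

We also need to turn a large tree-free set into a cover.

**Lemma 3.4.** *If $\tau_n(\mu)<\varepsilon^n$, then an $(n,\varepsilon)$-cover exists in the clairvoyant model for all $T$ and $\sigma$.*

*Proof.* Take a tree-free $G\subseteq\mathcal X^n$ with $1-\mu^n(G)\le\varepsilon^n$. Each expert keeps a list of past examples and predicts with $P_G$, using the list as the history. An expert is specified by rounds $t_1\le u_1<t_2\le u_2<\dots<t_k\le u_k$ with $k<n$. After round $u_i$, it appends $(x_{t_i},y_{t_i})$ to its list. There are at most $T^{2n}$ experts.

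Let $N$ count the tuples $t_1<\dots<t_n$ with $(x_{t_1},\dots,x_{t_n})\notin G$. By smoothness,
$$\mathbb EN\le\binom Tn(\varepsilon/\sigma)^n\le\Big(\frac{e\varepsilon T}{n\sigma}\Big)^n .$$
Put $m=\lfloor N^{1/n}\rfloor+1$, and fix the labels and some $h\in\mathcal H$. Consider the following procedure. Wait until, since the last update, the predictor has erred in $m$ rounds where $h$ is correct. Then append any one of these $m$ examples, and repeat.

Suppose that every sequence of choices led to $n$ updates. We would obtain $m^n$ distinct increasing tuples of rounds. On each tuple, $P_G$ errs $n$ times in a row on examples labeled by $h$. By Lemma 2.1, each tuple is counted by $N$, which contradicts $m^n>N$.

Hence some sequence of choices leads to fewer than $n$ updates. It defines an expert that errs in fewer than $nm$ of the rounds where $h$ is correct. This bound depends only on the instances, and Jensen's inequality gives $\mathbb E[nm]\le n+e\varepsilon T/\sigma$. ∎

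*Proof (of Theorem 3.1).* Lemmas 3.4 and 2.2(i) show that (v) implies (i), and (i) trivially implies (ii). Since $\tau_n(\mu_A)\le\mu(A)^{-n}\tau_n(\mu)$, condition (v) implies (iii), which in turn implies (iv). Two implications remain.

**Proof of (ii) $\Rightarrow$ (iv) and of the lower bound.** Let $\mu(A)>0$ and $p=\min\{1,\mu(A)/\sigma\}$. It suffices to show that
$$\mathrm R^{\mu,\sigma}(T,\mathcal H)\ \ge\ \tfrac12\,\mathbb E\big[k\,\tau_k(\mu_A)\big],\qquad k\sim\mathrm{Binomial}(T,p).\tag{1}$$

Draw the instances iid from $p\mu_A+(1-p)\mu_{A^c}$, which lies in $\mathrm B(\mu,\sigma)$. Fix a learner $\mathcal A$ and a measurable majorant $\phi$ of $\mathrm{reg}_{\mathcal A}$. Condition on $I=\{t:x_t\in A\}$ and on the instances outside $I$, and let $k=|I|$. Then $\phi$ is a nonnegative function of the remaining instances $z\sim\mu_A^k$.

We claim that $G=\{z\in\mathcal X^k:\phi(z)<k/2\}$ is tree-free. Given a shattered tree, play a uniformly random path of it in the rounds of $I$, and make the other rounds noise rounds. In each round of $I$ the learner errs with probability at least $1/2$, while a hypothesis realizing the path is correct. Hence one of the finitely many branches has $\mathrm{reg}_{\mathcal A}\ge k/2$, and this branch lies outside $G$.

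It follows that $\phi\ge k/2$ with conditional probability at least $\tau_k(\mu_A)$. This proves (1).

**Proof of (iv) $\Rightarrow$ (v).** Fix $M\ge e^2$, and let $\alpha=1/(2\ln M)$ and $D=2M/\alpha$. Identify the probability measures $\nu\le D\mu$ with their densities. They form a weakly compact set $\mathcal K\subseteq L^2(\mu)$.

For measurable $G\subseteq\mathcal X^d$, the map $\nu\mapsto\nu^d(G)$ is weakly continuous on $\mathcal K$. Indeed, if $G$ is a finite disjoint union of boxes, the map is a polynomial in finitely many continuous linear functionals. The general case is a uniform limit of these, because $|\nu^d(G)-\nu^d(G')|\le D^d\mu^d(G\triangle G')$.

For $\nu\in\mathcal K$, apply (iv) to $A=\{d\nu/d\mu>0\}$. This gives a $d$ and a tree-free $G$ with $\mu_A^d(G)>0$, and hence $\nu^d(G)>0$. By compactness, finitely many such sets $G_1,\dots,G_m$ serve all of $\mathcal K$. After taking products with powers of $\mathcal X$, they have a common length $s$. By compactness again, there is a $\gamma>0$ with $\max_i\nu^s(G_i)\ge\gamma$ on $\mathcal K$.

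Thus condition (b) of Lemma 3.3 holds with $\pi$ uniform and $\Gamma=\ln m$. By Lemma 2.3(i), condition (a) holds with $K=cn$ for large $n$. None of $s,\gamma,\Gamma,D,c$ depends on $n$, so Lemma 3.3 applies for all large $n$. It gives $\limsup_n\tau_n(\mu)^{1/n}\le e^2/M$, and $M$ was arbitrary. ∎

For the class constructed by Raman et al. (2024), every tuple of distinct points is the only branch of some shattered tree. So $\tau_d=1$ for all $d$ under the uniform measure on $[0,1]$, and Theorem 3.1 recovers their bound of $T/2$.

In general, trees with different branches are needed. For each finite complete binary tree $\mathbf x$ with distinct points of $[0,1]$ at its internal nodes, order these points from left to right in the tree. For each initial segment $P$ of this order, include the hypothesis $x\mapsto(\mathbf x,\mathbb 1\{x\in P\})$. Every such tree is then shattered.

Every subset of $[0,1]^d$ of positive measure contains the branches of such a tree: choose the nodes from the root down, keeping the sections of positive measure. So this class is not learnable under the uniform measure. Yet if the instances are announced in advance, halving makes at most $1+\log_2(T+1)$ mistakes on realizable labels.

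## 4 Distribution-Free Regret is Either Nearly $\sqrt T$ or Linear

We now ask for one regret bound that holds for all base measures.

**Theorem 4.1.** *Let $d=\mathrm{RL}(\mathcal H)$. For all $T$ and $\sigma$:*

*(i) If $d<\infty$, then $\sup_\mu\mathrm R^{\mu,\sigma}(T,\mathcal H)\le(C\ln T)^{d/2+5}\sqrt{T/\sigma}$.*

*(ii) If $d=\infty$, then $\sup_\mu\mathrm R^{\mu,\sigma}(T,\mathcal H)\ge T/4$.*

A class with two distinct hypotheses has regret $\Omega(\sqrt T)$ under a suitable point mass. So for every such class, the distribution-free regret at fixed $\sigma$ is either $\tilde\Theta(\sqrt T)$ or $\Theta(T)$.

The proof replaces the compactness argument of Section 3 with the following lemma, proved in Appendix C.

**Lemma 4.2.** *Suppose that $\tau_s(\nu)\le1/2$ for every $\nu$. Then for every $\mu$ and $D\ge e$, condition (b) of Lemma 3.3 holds with $\gamma=1/5$ and $\Gamma=Cs^3\ln^2D$.*

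*Proof (of Theorem 4.1).* For (ii), choose $\mu$ with $\tau_T(\mu)>1/2$ and apply (1) with $A=\mathcal X$.

For (i), we show that for every $\mu$ and $n\ge2$,
$$\tau_n(\mu)^{1/n}\le\frac{e^2(C_1\ln n)^{d+5}}n.\tag{2}$$
Let $s=d+1$ and $M=n/(C_1\ln n)^{s+4}$. If $M<e^2$, then (2) is trivial. Otherwise $e^2\le M\le n$ and $n\ge5s$, provided $C_1$ is large.

Take $D=n^2$ and $\gamma=1/5$. Lemma 4.2 gives condition (b) of Lemma 3.3 with $\Gamma=O(s^3\ln^2n)$. Since $\alpha\ge1/(2\ln n)$, Lemma 2.3(ii) gives condition (a) with
$$K\ \ge\ \frac{C_1^4}{256}\Big(\frac{C_1}{96}\Big)^s\ln^2n .$$
Lemma 3.3 requires $K$ to exceed a constant multiple of $s^8\ln^2n$. This holds for all $s$ once $C_1$ is large enough, which proves (2).

By Lemma 3.4, $(n,\Phi/n)$-covers exist for $2\le n\le T$ with $\Phi=8(C_1\ln T)^{d+5}$. Lemma 2.2(ii) completes the proof. ∎

The next theorem shows that the polynomial dependence on $1/\sigma$ is necessary. It uses a prefix class like the one with which Hanneke et al. (2023b) separated PAC learning from transductive online learning.

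**Theorem 4.3.** *There is a class with $\mathrm{RL}(\mathcal H)=\mathrm{OF}(\mathcal H)=1$ such that, whenever $T\ge1/\sigma$, some base measure gives minimax regret at least $\frac1{20}\sqrt{T/\sigma}$ in both models.*

*Proof.* Let $\mathcal X=\mathbb N$, and let $h_\theta(i)=\theta_{1:i}$ for $\theta\in\{0,1\}^{\mathbb N}$. Every point has at least two possible labels, so both dimensions are at least $1$. The label of a point determines the labels of all smaller points. Hence no pair is order-free shattered, and $\{(x_1,x_2):x_1\ge x_2\}$ is tree-free. This set has $\nu^2$-measure at least $1/2$ for every $\nu$. So both dimensions equal $1$.

Let $n=\lceil\sqrt{T/\sigma}\rceil$, so that $1/\sigma\le n\le T$, and let $\mu$ be uniform on $[n]$. Use $n$ phases of $\lfloor T/n\rfloor$ rounds each, and sample from $\mu$ in any leftover rounds. In phase $i$, put mass $1/(\sigma n)$ on $i$ and spread the rest evenly. This distribution lies in $\mathrm B(\mu,\sigma)$. The point $i$ appears in phase $i$ with probability at least $1-e^{-T/(2\sigma n^2)}\ge1-e^{-1/8}$.

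Draw $\theta$ uniformly. Label the first appearance of $i$ in phase $i$ by $\theta_{1:i}$, and make all other rounds noise rounds. At each such appearance, $\theta_i$ is a fresh fair bit. The expected regret against $h_\theta$ is therefore at least $\frac n2(1-e^{-1/8})\ge n/20$. ∎

## 5 A Combinatorial Characterization for Adaptive Adversaries

Fix $\mu$ and $\varepsilon>0$. We define the *$\varepsilon$-rank* of $V\subseteq\mathcal H$ recursively. Let $\mathrm{rk}_\varepsilon(V)\ge0$ mean that $V\ne\emptyset$. Let $\mathrm{rk}_\varepsilon(V)\ge k+1$ mean that $\mu(A_k(V))>\varepsilon$, where
$$A_k(V)=\{x:\ \exists\,y\ne y'\text{ with }\mathrm{rk}_\varepsilon(V_{x,y})\ge k\text{ and }\mathrm{rk}_\varepsilon(V_{x,y'})\ge k\}.$$
We call such labels $y,y'$ *witnesses*. By induction, the condition $\mathrm{rk}_\varepsilon(V)\ge k$ is preserved by enlarging $V$ and by decreasing $k$.

**Theorem 5.1.** *Let $d=\mathrm{OF}(\mathcal H)$.*

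*(i) For a given $\mu$, we have $\mathrm R_{\rm ad}^{\mu,\sigma}(T,\mathcal H)=o(T)$ for every $\sigma$ if and only if $\mathrm{rk}_\varepsilon(\mathcal H)<\infty$ for every $\varepsilon>0$.*

*(ii) If $d<\infty$, then $\sup_\mu\mathrm R_{\rm ad}^{\mu,\sigma}(T,\mathcal H)\le\big(C(d+1)\ln T\big)^{d/2+3}\sqrt{T/\sigma}$.*

*(iii) If $d=\infty$, then $\sup_\mu\mathrm R_{\rm ad}^{\mu,\sigma}(T,\mathcal H)\ge T/2$.*

Part (i) is a direct adaptation of Littlestone's argument, close in spirit to the critical regions of Blanchard and Kpotufe (2025). The main content is (ii), which bounds the rank under every measure by a combinatorial quantity.

We use three facts about analytic sets (Kechris, 1995, Theorems 21.10, 29.26 and 18.1). They are universally measurable. If $E$ is analytic, then so is $\{u:\mu(E_u)>\varepsilon\}$. Every analytic relation has a universally measurable selection. By induction, the conditions defining rank and order-free shattering are analytic in the examples that define a version space. So all the choices below can be made measurably.

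*Proof (of Theorem 5.1).*

**Proof of (i).** We first show that $\mathrm{rk}_\varepsilon(\mathcal H)<n$ yields an $(n,\varepsilon)$-cover. Take one expert for each $U\subseteq[T]$ with $|U|<n$. In round $t$, let $V$ consist of the hypotheses consistent with the earlier rounds in $U$, and let $k=\mathrm{rk}_\varepsilon(V)$. If $V$ is empty, the expert predicts a default label.

Otherwise, call the round *exceptional* if $x_t\in A_k(V)$. Given the past, this has probability at most $\varepsilon/\sigma$. In a non-exceptional round, at most one label $y$ has $\mathrm{rk}_\varepsilon(V_{x_t,y})\ge k$. The expert predicts this label if it exists, and a default label in all remaining cases.

Given $h$, build $U$ by inserting each non-exceptional round in which $h$ is correct and the expert errs. Each insertion lowers the rank and keeps $h$ in $V$, so $|U|<n$. Let $N_U$ count the exceptional rounds of expert $U$. For fixed $U$ we have $\mathbb Ee^{N_U}\le e^{(e-1)\varepsilon T/\sigma}$. The expected deficit is therefore at most
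$$n+\mathbb E\max_UN_U\ \le\ n+2n\ln T+(e-1)\varepsilon T/\sigma .$$
This gives the cover, and Lemma 2.2(i) proves sufficiency.

Conversely, suppose that $\mathrm{rk}_\varepsilon(\mathcal H)=\infty$. Draw the instances iid from $\mu$, and maintain a class $V$ of rank at least $T-t+1$ before round $t$. If $x_t\in A_{T-t}(V)$, play one of two witnesses uniformly at random and restrict $V$ accordingly. Otherwise, play a noise round. The expected regret is at least $\varepsilon T/2$.

**Proof of (ii).** Let $s=d+1$. We show that for every $\mu$ and $n\ge2$,
$$\mathrm{rk}_\varepsilon(\mathcal H)<n\qquad\text{when}\qquad\varepsilon=(C_2s\ln n)^{s+1}/n.\tag{3}$$
The covers from part (i) and Lemma 2.2(ii) then give the regret bound.

Suppose that (3) fails, which requires $\varepsilon<1$. Generate a random path, starting from $V_0=\mathcal H$. For $t\in[n]$, let $\nu_t$ be $\mu$ conditioned on $A_{n-t}(V_{t-1})$. Draw $z_t\sim\nu_t$, let $y_t$ be uniform on two witnesses, and set $V_t=(V_{t-1})_{z_t,y_t}$. Then $\nu_t\le\mu/\varepsilon$ and $V_n\ne\emptyset$.

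In the rest of this part, "shatters" means "order-free shatters". For a tuple $S$, define
$$Q(V,S)=\{x:\ V_{x,y}\text{ shatters }S\text{ for at most one label }y\},$$
$$Z_t(S)=\mathbb 1\{V_t\text{ shatters }S\}\cdot\exp\Big(\frac12\sum_{u\le t}\nu_u\big(Q(V_{u-1},S)\big)\Big).$$
If $V_{t-1}$ does not shatter $S$, then neither does $V_t$. If $z_t\in Q(V_{t-1},S)$, then $V_t$ shatters $S$ with probability at most $1/2$. Since $1-q/2\le e^{-q/2}$, the process $Z_t(S)$ is a supermartingale, and $\mathbb EZ_t(S)\le1$. By Fubini's theorem, we can fix a path for which
$$\sum_{t=1}^n\sum_{j=0}^{s-1}\int Z_t(S)\,d\mu^j(S)\le ns.\tag{4}$$

The densities of $\nu_1,\dots,\nu_n$ along this path form a $(1/\varepsilon,1)$-sequence. Lemma 2.3(ii) gives a formation $I_1<\dots<I_s$ with measure $\nu\le n^2\mu$ and
$$K=\frac{\varepsilon n}{64(96\ln n)^s}>6e\,s!\,s\ln n,$$
provided $C_2$ is large. In particular, $s\le n$.

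Let $W_0=V_n$. For $j\in[s]$, let $W_j$ be the version space just before the interval $I_{s-j+1}$ begins. Define
$$\delta_j=\nu^j\{S:W_j\text{ does not shatter }S\},$$
so that $\delta_0=0$. We will show that $\delta_s<1$.

Fix $j\ge1$, let $I=I_{s-j+1}$, and let $t$ be the last index of $I$. For $u\in I$ we have $V_{u-1}\subseteq W_j$, and so $Q(W_j,S)\subseteq Q(V_{u-1},S)$. If $W_{j-1}$ shatters $S\in\mathcal X^{j-1}$, then so does the larger class $V_t$. In that case, the formation property gives
$$K\,\nu\big(Q(W_j,S)\big)\ \le\ \sum_{u\in I}\nu_u\big(Q(V_{u-1},S)\big)\ \le\ 2\ln\big(1+Z_t(S)\big).$$
By (4) and $\nu\le n^2\mu$, we have $\int Z_t\,d\nu^{j-1}\le n^{2s}$. Jensen's inequality now gives
$$\int\nu\big(Q(W_j,S)\big)\,d\nu^{j-1}(S)\ \le\ \delta_{j-1}+\kappa,\qquad\text{where }\kappa=\frac{6s\ln n}K .$$

The class $W_j$ fails to shatter a $j$-tuple exactly when some entry lies in $Q(W_j,S)$, where $S$ is the tuple of the other entries. A union bound over the entries gives $\delta_j\le j(\delta_{j-1}+\kappa)$. Dividing by $j!$ and summing, we get $\delta_s\le e\,s!\,\kappa<1$. Thus $W_s\subseteq\mathcal H$ shatters a tuple of length $d+1$, a contradiction.

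**Proof of (iii).** Let $\mu$ be uniform on an order-free shattered set of size $N$, and draw the instances iid from $\mu$. At a new point, play one of the two labels from Definition 2 uniformly at random. At a repeated point, repeat its label. The stream is realizable, and each new point costs the learner at least $1/2$ in expectation. As $N\to\infty$, the expected number of new points tends to $T$. ∎

We close by comparing the two dimensions. Let $\nu$ be uniform on an order-free shattered set of size $N$. Every $k$-tuple of distinct points from this set is the only branch of a shattered tree, so $\tau_k(\nu)\ge1-k^2/(2N)$. Hence
$$\mathrm{OF}(\mathcal H)\le(\mathrm{RL}(\mathcal H)+1)^2 .$$

There is no converse. The class of Raman et al. (2024) has $\mathrm{RL}=\infty$ but $\mathrm{OF}\le2$. One label reveals the hidden sequence, and after that, a query to a later point of the sequence determines the labels of all earlier ones. Their class is therefore learnable at rate $\tilde O(\sqrt{T/\sigma})$ against adaptive adversaries.

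Finite $\mathrm{OF}$ is also not the same as PAC learnability. For a finite sequence $z$ of distinct points and a bit string $\theta$ of the same length, give $z_t$ the label $(z_{1:t},\theta_{1:t})$, and give every other point the label $(z,\theta,\star)$. The resulting class order-free shatters every finite set. It is PAC learnable because it has a compression scheme of size one (David et al., 2016): keep a starred example if there is one, and otherwise the example with the longest label.

## 6 Discussion

We have characterized smoothed online classification for arbitrary label spaces, both for a fixed base measure and uniformly over base measures, and against both clairvoyant and adaptive adversaries. Our bounds have the optimal exponents of $T$ and $\sigma$. The power of $\ln T$ grows with the dimension, and we do not know the optimal dependence on the dimension.

Our learners are not computationally efficient, and they use $\mu$. For binary VC classes, Blanchard (2025) obtains regret $\tilde O(\sqrt{T/\sigma})$ without knowing $\mu$. This suggests the following question.

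> If $\mathrm{OF}(\mathcal H)<\infty$, can a learner that does not know the base measure achieve regret $\tilde O(\sqrt{T/\sigma})$ against adaptive adversaries?

## A Helper Lemmas

### A.1 Proof of Lemma 2.1

Call a labeled history $u$ of length $i\le d$ *bad* if there is a tree of depth $d-i$, with distinct labels on sibling edges, such that $u$ followed by any path is realizable and has its instance sequence in $G$. The empty history is not bad, because $G$ is tree-free.

Suppose that $u$ is not bad and $i<d$. For each $x$, at most one label $y$ makes $(u,(x,y))$ bad, since two such labels would combine into a tree for $u$. Let $P_G$ predict this label if it exists, and a default label otherwise.

If $P_G$ errs $d$ times in a row, the final history is not bad. But every realizable history of length $d$ with instances in $G$ is bad. ∎

Under the regularity assumption of Section 2.1, the bad histories form an analytic set, so $P_G$ can be chosen universally measurable.

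### A.2 Proof of Lemma 2.2

Let $\mathcal E_0,\dots,\mathcal E_J$ be finite sets of experts with $|\mathcal E_0|=1$. Let $\eta_1,\dots,\eta_J\in(0,1/2]$, and put
$$\Lambda=\sum_{j=1}^J\eta_j^{-1}\ln\big(2|\mathcal E_j||\mathcal E_{j-1}|\big).$$
Write $c_t(a)\in\{0,1\}$ for the loss of $a$ in round $t$. Let $L(a)=\sum_tc_t(a)$ and $\mathrm{Ham}(a,a')=\sum_t|c_t(a)-c_t(a')|$.

**Step 1: a learner that competes with chains.** We claim that some learner has expected loss $L_{\mathcal A}$ satisfying
$$L_{\mathcal A}\le L(a_k)+\sum_{j=1}^k\eta_j\,\mathrm{Ham}(a_j,a_{j-1})+\Lambda\tag{5}$$
on every stream, for all $k\le J$ and all $a_j\in\mathcal E_j$. We use the minimax method of Foster et al. (2015).

Consider the finite game in which the adversary picks an array of losses, and the learner picks a rule that selects an expert from the past losses. The payoff is the largest value of $L_{\mathcal A}-L(a_k)-\sum_{j\le k}\eta_j\mathrm{Ham}(a_j,a_{j-1})$ over all chains. By von Neumann's theorem, it suffices to achieve expected payoff at most $\Lambda$ against a known distribution of arrays.

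In each round, select an expert that minimizes the conditional mean $\mathbb E_{t-1}c_t(a)$. Put $Z(a)=\sum_t(\mathbb E_{t-1}c_t(a)-c_t(a))$. The expected payoff is at most the expected maximum over chains of $Z(a_k)-\sum_{j\le k}\eta_j\mathrm{Ham}(a_j,a_{j-1})$. Since $\mathbb EZ(a_0)=0$, telescoping bounds this by
$$\sum_{j=1}^J\mathbb E\max_{a\in\mathcal E_j,\,a'\in\mathcal E_{j-1}}\big[Z(a)-Z(a')-\eta_j\mathrm{Ham}(a,a')\big]_+ .$$

For $|r|\le1$ and $\eta\le1/2$, we have $e^{-\eta r-\eta^2r^2}\le1-\eta r$. With $r_t=c_t(a)-c_t(a')$, it follows that
$$\mathbb E_{t-1}\exp\big(\eta\,\mathbb E_{t-1}r_t-\eta r_t-\eta^2r_t^2\big)\le1 .$$
Hence $\mathbb E\exp\big(\eta[Z(a)-Z(a')-\eta\,\mathrm{Ham}(a,a')]\big)\le1$. By Jensen's inequality, the $j$th term of the sum is at most $\eta_j^{-1}\ln(1+|\mathcal E_j||\mathcal E_{j-1}|)$. This proves (5).

**Step 2: from deficits to regret.** Let $h$ be a best hypothesis for the stream, and let $b_j=b(\mathcal E_j)$. Choose $a_j\in\mathcal E_j$ that errs in at most $b_j$ of the rounds where $h$ is correct. With $\Delta_j=L(a_j)-L(h)$, we have
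$$\Delta_j\le b_j,\qquad\mathrm{Ham}(a_j,h)\le2b_j-\Delta_j .$$

Let $k$ be the first index with $\Delta_k\le0$, or $k=J$ if there is none. Then $\Delta_j>0$ for $j<k$. Setting $\eta_0=0$, inequality (5) and the triangle inequality give
$$L_{\mathcal A}-L(h)\le(1-\eta_k)\Delta_k+2\sum_{j=1}^k\eta_j(b_j+b_{j-1})+\Lambda\le b_J+2\sum_{j=1}^J\eta_j(b_j+b_{j-1})+\Lambda.\tag{6}$$

**Proof of (i).** Take $J=1$ and $\eta_1=1/(2\sqrt T)$, and let $\mathcal E_1$ be an $(n,\varepsilon)$-cover. Since $b_0,b_1\le T$, inequality (6) bounds the expected regret by $3\varepsilon T/\sigma+O(n\sqrt T\ln T)$. Divide by $T$, let $T\to\infty$, and then let $\varepsilon\to0$.

**Proof of (ii).** Let $Y=\sqrt{\Phi T/\sigma}$. The claim is trivial if $Y>T/2$. Otherwise, let $J=\lceil\log_2Y\rceil$, so that $2^J\le2Y\le T$. For $j\in[J]$, let $\mathcal E_j$ be a $(2^j,\Phi2^{-j})$-cover, and let $\eta_j=2^{j-J-1}$.

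Then $\mathbb Eb_j\le6\cdot2^{2J-j}\ln T$. This also holds for $j=0$, because $b_0\le T\le Y^2$. Each index $j$ therefore contributes $O(2^J\ln T)$ to the expectation of (6), and $J=O(\ln T)$. ∎

### A.3 Proof of Lemma 2.3

**Proof of (i).** We use the martingale argument behind density prediction (Drucker, 2013). Fix an integer $m\ge(4sM/\alpha)^2$, and let $q=\lfloor n/s^m\rfloor$. For large $n$, the average of $\int g_t\,d\mu$ over the first $qs^m$ indices is at least $3\alpha/4$. Split these indices recursively into $s$ equal intervals, down to depth $m$. Let $\bar g_I$ be the average of $g_t$ over $t\in I$.

Draw $t$ uniformly from these indices and, independently, $x\sim\mu$. The values $\bar g_I(x)$ along the intervals containing $t$ form a martingale in $[0,M]$. So one of its $m$ increments has $L^2$ norm at most $M/\sqrt m\le\alpha/(4s)$.

For an interval $I$ at that level, with children $I_1,\dots,I_s$, we have
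$$\min_j\bar g_{I_j}\ge\bar g_I-\sum_j|\bar g_{I_j}-\bar g_I| .$$
Integrating and averaging over the level, we find an $I$ with $\int\min_j\bar g_{I_j}\,d\mu\ge\alpha/2$. Let $\nu$ have density proportional to this minimum. Then $\nu\le(2M/\alpha)\mu$, and the formation property holds with $K=q\alpha/2$. This is at least $cn$ for $c=\alpha/(4s^m)$ and large $n$.

**Proof of (ii).** Let $\ell=\lceil\log_2n\rceil\le3\ln n$, and pad the sequence with zeros to length $2^\ell<2n$. For a point $x$, give index $t$ the weight $g_t(x)$, and let $W(x)$ be the total weight. The set $X_0=\{W\ge\alpha n/2\}$ satisfies $\int_{X_0}W\,d\mu\ge\alpha n/2$.

Fix $x\in X_0$. Descend the tree of dyadic intervals, always moving to the heavier child and breaking all ties to the left. For $i=0,\dots,s$, let $J_i$ be the first interval on this path with weight at most $4^{-i}W$. It exists, because a single index has weight at most $M$, and $K\ge1$ implies $M\le4^{-s}\alpha n/2$. Each step keeps at least half of the weight, so $J_i$ has weight greater than $4^{-i}W/2$.

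Thus $J_{i-1}\setminus J_i$ has weight at least $4^{-i}W$. It consists of a left interval and a right interval, and we keep the heavier one. This assigns to $x$ a collection of $s$ disjoint intervals, each of weight at least $4^{-s}W(x)/2$.

We now count the possible collections. The interval $J_s$ has length at least $4^{-s}\alpha n/(4M)$. There are at most $4n/L$ dyadic intervals of length at least $L$, so there are at most $16\cdot4^sM/\alpha$ choices for $J_s$. The collection is determined by $J_s$, the depths of $J_1,\dots,J_{s-1}$, and $s$ choices of side. So there are at most
$$N=16\cdot4^s(2\ell)^sM/\alpha$$
collections.

One collection is therefore assigned to a set $X_1\subseteq X_0$ with $\int_{X_1}W\,d\mu\ge\alpha n/(2N)$. Intersect its intervals with $[n]$ and sort them, and let $\nu$ have density proportional to $W\mathbb 1_{X_1}$. The formation property holds with the constant
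$$\frac{4^{-s}}2\int_{X_1}W\,d\mu\ \ge\ \frac{\alpha^2n}{64M(32\ell)^s}\ \ge\ K .$$
Finally, $\int_{X_1}W\,d\mu\ge1$ and $W\le Mn\le n^2$, so $\nu\le n^2\mu$. ∎

## B Proof of Lemma 3.3

We define tests that look only at instance sequences. Each test rarely succeeds on a random branch of a shattered tree. However, on all but a tiny set of sequences, a noticeable fraction of the tests succeed. That tiny set must then contain a branch of every shattered tree.

Set
$$\eta=\frac\gamma{4s},\qquad r=\Big\lceil\eta^{-2}\ln\frac{12n^s}\eta\Big\rceil,\qquad\Delta=\Gamma+2s(r+1)\ln n,\qquad\lambda=\Big\lceil2\Delta+2\ln\frac{5n^s}\alpha\Big\rceil .$$
Then $r=O(s^3\gamma^{-2}\ln n)$ and $\lambda=O(\Gamma+s^4\gamma^{-2}\ln^2n)$. For large enough $C_0$, the assumption on $K$ gives
$$K\eta/2\ge4\lambda.\tag{7}$$

**Step 1: the tests.** A *test* $\xi$ consists of disjoint intervals $I_1<\dots<I_s$ in $[n]$, a tree-free set $G\subseteq\mathcal X^s$, and sequences $w^1,\dots,w^r\in\mathcal X^s$. Under the prior $\Pi$, the tuple of intervals is uniform, $G\sim\pi$, and each $w^k\sim\mu^s$, all independently.

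For $u\in\mathcal X^i$ with $1\le i\le s$, let
$$\hat F(u)=\frac1r\sum_{k=1}^r\mathbb 1\{(u,w^k_{i+1:s})\in G\}.$$
Call $u$ *promising* if $\hat F(u)\ge\gamma_i$, where $\gamma_i=\gamma-3i\eta$. The empty sequence is also promising. Since $\gamma_s>0$, a promising sequence of length $s$ lies in $G$.

Given $z\in\mathcal X^n$, a *prefix* is a sequence $u=(z_{t_1},\dots,z_{t_i})$ with $0\le i<s$ and $t_j\in I_j$. There are at most $n^s$ choices of these indices. The test *succeeds* on $z$ if, for every promising prefix $u$ of any length $i<s$, at least $\lambda$ indices $t\in I_{i+1}$ make $(u,z_t)$ promising. Success is jointly measurable in $(\xi,z)$. Define
$$\Omega=\big\{z\in\mathcal X^n:\ \Pi(\xi\text{ succeeds on }z)\le s2^{-\lambda}\big\}.$$

**Step 2: every shattered tree has a branch in $\Omega$.** Fix a test and a shattered tree of depth $n$. Let $(z_t,y_t)_{t\le n}$ be a uniformly random path. We select examples in $s$ stages. Suppose that $i$ examples have been selected, with instance sequence $u$. Select the first $t\in I_{i+1}$ such that $(u,z_t)$ is promising and $P_G$, run on the selected examples, errs on $(z_t,y_t)$.

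The stages cannot all be completed. Otherwise $P_G$ would err $s$ times in a row on a realizable sequence with instances in $G$, contrary to Lemma 2.1. So if the test succeeds, some stage meets $\lambda$ indices with $(u,z_t)$ promising, and $P_G$ is correct at all of them.

Given the path before step $t$, both $z_t$ and the prediction are determined, while $y_t$ is uniform on two distinct labels. So this event has probability at most $2^{-\lambda}$ for each stage. Hence each test succeeds with probability at most $s2^{-\lambda}$.

Averaging over $\xi\sim\Pi$ shows that some branch lies in $\Omega$. Thus the complement of $\Omega$ is tree-free, and $\tau_n(\mu)\le\mu^n(\Omega)$. For the rest of the proof, suppose for contradiction that $\mu^n(\Omega)>(e^2/M)^n$.

**Step 3: choosing a sequence in $\Omega$.** Draw $z$ from $\mu^n$ conditioned on $\Omega$. Let $p_t$ be the conditional density of $z_t$ given $z_{1:t-1}$, and let $g_t=\min\{p_t,M\}$. The chain rule for relative entropy gives
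$$\sum_t\mathbb E\int p_t\ln p_t\,d\mu=\ln\frac1{\mu^n(\Omega)}\le n(\ln M-2).$$
Since $p\ln p\ge-1$ everywhere, and $p\ln p\ge p\ln M$ where $p>M$,
$$\int p_t\ln p_t\,d\mu\ \ge\ \Big(1-\int g_t\,d\mu\Big)\ln M-1 .$$
Together these give $\mathbb E\sum_t\int g_t\,d\mu\ge n/\ln M=2\alpha n$. The sum is always at most $n$. So $g_{1:n}$ is an $(M,\alpha)$-sequence with probability at least $\alpha$.

For a test and a prefix $u$ of length $i$, let $E_u=\{x:(u,x)\text{ is promising}\}$. Call the test *unlucky* on $z$ if some prefix satisfies
$$\sum_{t\in I_{i+1}}\int_{E_u}p_t\,d\mu\ge4\lambda\qquad\text{and}\qquad\sum_{t\in I_{i+1}}\mathbb 1\{z_t\in E_u\}<\lambda .$$

Fix the test and the indices of the prefix. Then $E_u$ is determined before $I_{i+1}$ begins. A Bernoulli variable $X$ with mean $q$ satisfies $\mathbb Ee^{-X}\le e^{-q/2}$, so
$$\mathbb E\exp\Big(\sum_{t\in I_{i+1}}\Big(\frac12\int_{E_u}p_t\,d\mu-\mathbb 1\{z_t\in E_u\}\Big)\Big)\le1 .$$
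By Markov's inequality and a union bound, each test is unlucky with probability at most $n^se^{-\lambda}$. We can therefore fix a $z\in\Omega$ for which $g_{1:n}$ is an $(M,\alpha)$-sequence and $\Pi(\xi\text{ is unlucky on }z)\le n^se^{-\lambda}/\alpha$. For this $z$, the choice of $\lambda$ gives
$$\Pi(\xi\text{ succeeds or is unlucky on }z)\ \le\ s2^{-\lambda}+\frac{n^se^{-\lambda}}\alpha\ \le\ \frac{2n^se^{-\lambda/2}}\alpha\ \le\ \frac25e^{-\Delta}.\tag{8}$$

**Step 4: many tests succeed or are unlucky.** By (a), the sequence $g_{1:n}$ has a formation with intervals $I_1<\dots<I_s$ and measure $\nu\le D\mu$. Let $\Pi'$ be the law of the following random test. It uses these intervals, draws $G$ from $\pi$ conditioned on $\nu^s(G)\ge\gamma$, and draws each $w^k$ independently from $\nu^s$. There are at most $n^{2s}$ tuples of intervals, so (b) gives
$$\Pi'\le n^{2s}e^\Gamma D^{sr}\,\Pi\le e^\Delta\,\Pi.\tag{9}$$

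For $u\in\mathcal X^i$, let $F(u)=\nu^{s-i}\{v:(u,v)\in G\}$. Given $G$, Hoeffding's inequality shows that $|\hat F(u)-F(u)|>\eta$ with probability at most $2e^{-2r\eta^2}$. Call the test *accurate* if both of the following hold:

- $|\hat F(u)-F(u)|\le\eta$ for every nonempty prefix $u$;
- $\nu\{x:|\hat F(u,x)-F(u,x)|>\eta\}\le\eta/2$ for every prefix $u$.

By Markov's inequality and a union bound, accuracy fails with $\Pi'$-probability at most $6n^se^{-2r\eta^2}/\eta\le1/2$.

Take an accurate test and a promising prefix $u$ of length $i$. Then $F(u)\ge\gamma_i-\eta$. For $i=0$, this holds because $\nu^s(G)\ge\gamma$. Since $F(u)=\int F(u,x)\,d\nu(x)$ and $F\le1$, we obtain
$$\nu\{x:F(u,x)\ge\gamma_i-2\eta\}\ge\eta .$$
As $\gamma_{i+1}=\gamma_i-3\eta$, accuracy gives $\nu(E_u)\ge\eta/2$. By $p_t\ge g_t$, the formation property and (7),
$$\sum_{t\in I_{i+1}}\int_{E_u}p_t\,d\mu\ \ge\ K\eta/2\ \ge\ 4\lambda .$$

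This holds for every promising prefix. So an accurate test that is not unlucky succeeds on $z$. Thus a test succeeds or is unlucky with $\Pi'$-probability at least $1/2$. By (9), the $\Pi$-probability of this event is at least $\frac12e^{-\Delta}$, which contradicts (8). ∎

## C Proof of Lemma 4.2

For every probability measure $\rho\ll\mu$, some tree-free $G\subseteq\mathcal X^s$ has $\rho^s(G)>2/5$. For fixed $G$, this is an open condition on the density of $\rho$ in the separable space $L^1(\mu)$. So one countable list of tree-free sets serves every $\rho$. Let $G(\rho)$ be the first set in the list with $\rho^s(G)>2/5$.

We construct $\pi$ by a randomized version of the multiplicative-weights simulation argument (see Trevisan et al., 2009). Let $\delta=1/(10s)$, $m=\lceil\delta^{-2}\ln D\rceil$ and $\rho_0=\mu$. Given $\rho_k$, draw $i$ uniformly from $[s]$, and draw $v\sim\rho_k^{i-1}$ and $v'\sim\mu^{s-i}$ independently. Set
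$$E=\{x:(v,x,v')\in G(\rho_k)\},\qquad d\rho_{k+1}\propto e^{-4\delta\mathbb 1_E}\,d\rho_k .$$
Let $\pi$ be the law of $G(\rho_k)$ for a uniformly random $k\in\{0,\dots,m-1\}$. This construction does not involve $\nu$.

Now fix a probability measure $\nu\le D\mu$. Call step $k$ *helpful* if
$$\nu^s(G(\rho_k))\ge\tfrac15\qquad\text{or}\qquad\mathrm{KL}(\nu\|\rho_{k+1})\le\mathrm{KL}(\nu\|\rho_k)-2\delta^2 .$$
We claim that, given the past, each step is helpful with probability at least $\delta D^{-s}/s$.

Suppose that the first alternative fails, and write $\rho=\rho_k$ and $G=G(\rho)$. Then $\rho^s(G)-\nu^s(G)>1/5$. Changing one coordinate at a time, we find an $i$ with
$$(\rho^i\otimes\nu^{s-i})(G)-(\rho^{i-1}\otimes\nu^{s-i+1})(G)\ge2\delta .$$
The left side is the mean of $\rho(E)-\nu(E)$ when $v\sim\rho^{i-1}$ and $v'\sim\nu^{s-i}$. Under that law, $\rho(E)-\nu(E)\ge\delta$ with probability at least $\delta$. Our construction picks this $i$ with probability $1/s$, and $\nu^{s-i}\le D^s\mu^{s-i}$. So it finds such an $E$ with probability at least $\delta D^{-s}/s$.

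In that case, Hoeffding's lemma gives
$$\mathrm{KL}(\nu\|\rho_{k+1})-\mathrm{KL}(\nu\|\rho)=4\delta\,\nu(E)+\ln\int e^{-4\delta\mathbb 1_E}d\rho\le4\delta\big(\nu(E)-\rho(E)\big)+2\delta^2\le-2\delta^2 .$$
This proves the claim.

Since $\mathrm{KL}(\nu\|\mu)\le\ln D<2\delta^2m$, the second alternative cannot hold at all $m$ steps. So if all the steps are helpful, some $k<m$ has $\nu^s(G(\rho_k))\ge1/5$. Therefore
$$\pi\{G:\nu^s(G)\ge1/5\}\ \ge\ \frac1m\Big(\frac{\delta D^{-s}}s\Big)^m\ \ge\ \exp(-Cs^3\ln^2D).\qquad∎$$
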